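\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\ew}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\skp}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the mixing threshold of renewal sampled L\'evy driven moving averages with rapidly decreasing kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
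A moving average process with kernel $f$, driven by a centred L\'evy process with finite variance, is observed along an independent non-arithmetic renewal sequence of rate $\lambda$. The values and the waiting times are recorded. We show that the dependence structure of this record changes at the Landau rate $\lambda_f$, the measure of the set on which the Fourier transform of $f$ does not vanish. For $\lambda>\lambda_f$ the record is not strongly mixing. For $\lambda<\lambda_f$ it is absolutely regular, provided that $f$ is rapidly decreasing, the L\'evy process has a Gaussian part or stable-like small jumps, and the waiting times have a finite negative moment of some order. The kernel need not be invertible, and the continuous time process may be deterministic. Under the same conditions on noise and sampling, every exponentially decreasing kernel yields exponential mixing at every sampling rate. The case $\lambda=\lambda_f$ is left open.
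\end{abstract}

\noindent{\bf Mathematics subject classification:} 60G10, 60G51, 60G25, 60F05, 94A20.\\

\noindent{\bf Key words:} absolute regularity, continuous time moving average process, interpolation, Landau rate, L\'evy process, renewal sampling, strong mixing.

\section{Introduction}

This paper asks when a L\'evy driven moving average process is mixing after renewal sampling. Let $L=(L_t)_{t\in\R}$ be a two-sided L\'evy process with $\ew L_1=0$ and $0<\ew L_1^2<\infty$. For a real, non-zero kernel $f\in L^2(\R)$, let $X$ be a measurable version of
\begin{align}\label{eqX}
X_t=\int_\R f(t-s)\rmd L_s\,,\quad t\in\R\,.
\end{align}
The waiting times $W=(W_n)_{n\in\Z}$ are i.i.d., strictly positive and independent of $L$. We put
\begin{align}\label{eqZ}
T_0=0\,,\quad T_n-T_{n-1}=W_n\,,\quad Y_n=X_{T_n}\,,\quad Z_n=(Y_n,W_n)\,,\quad n\in\Z\,.
\end{align}
Unless stated otherwise, $W_1$ is \emph{non-arithmetic}: its law is not concentrated on $\Delta\N$ for any $\Delta>0$.

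Brandes and Curato \cite{BC} proved central limit theorems for the sample mean and the sample autocovariance of $Y$. They showed that $Z$ is exponentially strongly mixing when $f$ has compact support. For other kernels they truncated $f$ and controlled the error by moment formulas, separately for each statistic. Mixing of $Z$ itself would make this step unnecessary and would cover arbitrary measurable statistics.

The results on this question that we know of start from a mixing process $X$. Charlot and Rachdi \cite{CR} and Brandes, Curato and Stelzer \cite{BCS} bound the coefficients of the sample by those of $X$, and Berger and Strobel \cite{BS} obtain a central limit theorem for $m$-dependent almost periodic processes. Inheritance applies to CARMA processes, which are mixing by Marquardt and Stelzer \cite{MS}; their estimation from renewal samples is studied in \cite{BFS}. However, decay of the kernel does not make $X$ mixing. For $f(t)=\e^{-t^2}$, the past of $X$ determines its future. The classical criteria for linear processes in discrete time assume invertibility, see Pham and Tran \cite{PT} and Doukhan \cite{Dou}. Those for Gaussian processes restrict the zeros and the decay of the spectral density, see Ibragimov and Rozanov \cite{IR}.

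We show that renewal sampling creates mixing, and that a comparison of two numbers takes the place of these spectral conditions. Write $\widehat f(\xi)=\int f(t)\e^{-2\pi it\xi}\rmd t$ and $|\cdot|$ for Lebesgue measure. The \emph{sampling rate} and the \emph{Landau rate} are
$$\lambda=1/\ew W_1\in[0,\infty)\,,\qquad \lambda_f=|\{\xi:\widehat f(\xi)\neq0\}|\in(0,\infty]\,.$$
We call $f$ \emph{rapidly decreasing} if $\int|t|^pf(t)^2\rmd t<\infty$ for all $p>0$, and \emph{exponentially decreasing} if $\int\e^{\varepsilon|t|}f(t)^2\rmd t<\infty$ for some $\varepsilon>0$. Such kernels may be unbounded, discontinuous and non-causal. Two further conditions are used.
\begin{itemize}
\item[(L)] Either $L$ has a non-zero Gaussian part, or there are $c,\varepsilon>0$ and $\gamma\in(0,2)$ such that its L\'evy measure satisfies $\nu(\mathrm dx)\geq c|x|^{-1-\gamma}\rmd x$ on $(0,\varepsilon)$ or on $(-\varepsilon,0)$.
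\item[(W)] $W_1$ is non-arithmetic and $\ew W_1^{-\varepsilon}<\infty$ for some $\varepsilon>0$.
\end{itemize}
Condition (L) covers, for instance, centred inverse Gaussian, normal inverse Gaussian and tempered stable processes. Condition (W) covers Poisson sampling, and also waiting times with just two incommensurable values. Our results are the following.
\begin{itemize}
\item If $\lambda<\lambda_f$, (L) and (W) hold, and $f$ is rapidly decreasing, then $Z$ is absolutely regular ($\beta$-mixing). The coefficients decrease faster than every power, and exponentially if $f$ does (Theorem \ref{below} and Corollary \ref{main}). For causal kernels and for exponentially decreasing kernels, $\lambda_f=\infty$, so the sampling rate is unrestricted.
\item If $\lambda>\lambda_f$, then, with no further assumption, the past of $Z$ determines $X$ and all strong mixing coefficients of $Z$ take the maximal value $1/4$ (Theorem \ref{above}).
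\end{itemize}
Thus the threshold depends neither on the shape of the spectrum nor on the law of $W_1$ beyond its mean. Examples show that the first statement fails for Poisson noise, for equidistant sampling, and without the negative moment. They also show that no fixed polynomial decay of $f$ suffices for all laws satisfying (W).

The number $\lambda_f$ comes from Landau's necessary density conditions for stable sampling and interpolation \cite{Lan}. Recovery of band-limited processes from irregular samples goes back to Beutler \cite{Beu}. Random systems of exponentials are studied by Seip and Ulanovskii \cite{SU} and Ghosh \cite{Gho}. Deterministic sets that serve whole families of spectra are treated by Olevskii and Ulanovskii \cite{OU} and Bertolini et al.\ \cite{BFLT}, and an ergodic uniqueness argument for separated sets at the critical density appears in \cite{Crit}. Our preliminary Proposition \ref{quali} belongs to this circle of ideas.

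Mixing needs more than such a qualitative statement. A renewal sequence may contain arbitrarily tight clusters and arbitrarily long stretches that are denser than $\lambda_f$, so interpolation along it is in general unstable. We prove that the cost of interpolating at one point nevertheless has a finite moment whenever $\lambda<\lambda_f$. We then realize the interpolating functions by small changes of the noise, which absorb the interaction between past and future.

Section 2 introduces the function spaces and the qualitative interpolation result. Section 3 treats $\lambda>\lambda_f$. Section 4 contains the moment bound, and Section 5 the mixing theorem. Section 6 gives central limit theorems and a comparison with equidistant sampling, and Section 7 lists what remains open.

\section{Preliminaries}

The sequence $Z$ is strictly stationary, see \cite[Proposition 2.1]{BC}. Let $\mathcal A=\sigma(Z_j:j\leq0)$ and $\mathcal C_n=\sigma(Z_j:j\geq n)$, both completed. The strong mixing coefficient is
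$$\alpha_n=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal C_n\}\leq\tfrac14\,.$$
The coefficient $\beta_n$ is the total variation distance $d_{TV}$ between the joint law of $(Z_j)_{j\leq0}$ and $(Z_j)_{j\geq n}$ and the product of their laws. One has $\alpha_n\leq\beta_n$, and $Z$ is called \emph{absolutely regular} if $\beta_n\to0$, cf.\ Bradley \cite{Bra}.

The letters $C,c$ denote positive deterministic constants that may change between occurrences. We write $\theta$ for the shift of the sequence $W$, so that $T_j\circ\theta^n=T_{j+n}-T_n$. With $a=\frac12\ew(1\wedge W_1)\in(0,\frac12]$, Hoeffding's inequality gives
\begin{align}\label{hoef}
P(|T_{\pm k}|<ak)\leq\e^{-2a^2k}\,,\quad k\in\N\,.
\end{align}

For a non-zero $w\in L^1(\R)$ with $w\geq0$, put $S=\{w>0\}$. Let $\cH_w$ be the Hilbert space of the functions $g(t)=\int_S\widehat g(\xi)\e^{2\pi it\xi}\rmd\xi$ with
$$\|g\|^2=\int_S\frac{|\widehat g|^2}{w}\rmd\xi<\infty\,.$$
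Its elements are continuous and satisfy $\|g\|_\infty\leq\|w\|_1^{1/2}\|g\|$. The translations $U_tg=g(\cdot-t)$ form a strongly continuous unitary group. For $w=\ind K$ with $K$ compact we obtain the Paley--Wiener space $PW_K\subset L^2(\R)$. The \emph{spectrum} of a bounded function is the support of its distributional Fourier transform.

The first lemma is a stationary version of the density comparison for frames, cf.\ Ramanathan and Steger \cite{RS} and Balan et al.\ \cite{BCHL}.

\begin{lemma}\label{count}
Let $v$ be a measurable function of $W$ with values in $\cH_w$, and put $v_n=U_{T_n}(v\circ\theta^n)$, $n\in\Z$.

\noindent(a) If $(v_n)$ is a.s.\ orthonormal, then $\lambda\leq|S|$.

\noindent(b) If a.s.\ $\sum_n|\skp g{v_n}|^2=\|g\|^2$ for all $g\in\cH_w$, then $|S|\leq\lambda$.
\end{lemma}

\begin{proof}
Since $\theta$ preserves the law of $W$,
$$\ew\int_0^{T_1}|\skp{U_tg}{v_n}|^2\rmd t=\ew\int_{T_{-n}}^{T_{1-n}}|\skp{U_tg}{v}|^2\rmd t\,.$$
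We sum over $n$ and use Plancherel's theorem. For $\widehat g=w\ind B$ with a Borel set $B\subset S$, this gives
\begin{align}\label{palm}
\ew\int_0^{T_1}\sum_{n\in\Z}|\skp{U_tg}{v_n}|^2\rmd t=\int_B\ew|\widehat v(\xi)|^2\rmd\xi\,.
\end{align}
Here $\|g\|^2=\int_Bw$. In (a) we may assume $\lambda>0$. Bessel's inequality and (\ref{palm}) yield $\ew|\widehat v|^2\leq w/\lambda$ a.e.\ on $S$, hence $1=\ew\|v\|^2\leq|S|/\lambda$. In (b) we obtain $\ew|\widehat v|^2=w\,\ew W_1$ a.e.\ on $S$, also when $\ew W_1=\infty$. Taking $g=v$ in the hypothesis shows $\|v\|\leq1$. Therefore $|S|\,\ew W_1=\ew\|v\|^2\leq1$.
\end{proof}

Let $V^-$ be the random space of all $g\in\cH_w$ with $g(T_j)=0$ for all sufficiently negative $j$. Let $V^0$ be the space of all $g\in\cH_w$ with $g(T_j)=0$ for all but finitely many $j$. Non-arithmeticity enters our proofs only through the next lemma.

\begin{lemma}\label{zeroone}
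Let $V$ be $V^-$ or $V^0$. Then either $V=\{0\}$ a.s., or a.s.\ there is $g\in V$ with $g(0)\neq0$.
\end{lemma}

\begin{proof}
The orthogonal projection onto the closure $\overline V$ is an iterated strong limit of projections determined by finitely many $T_j$. Its matrix entries in a fixed orthonormal basis are therefore measurable. They do not change under finite permutations of the i.i.d.\ pairs $(W_n,W_{1-n})$, $n\geq1$, because such a permutation moves only finitely many $T_j$. By the Hewitt--Savage law, $\overline V$ is a.s.\ equal to a deterministic space $V_*$.

From $V\circ\theta=U_{-W_1}V$ we get $U_{-W_1}V_*=V_*$ a.s. The set $\{t:U_tV_*=V_*\}$ is thus a closed subgroup of $\R$ that contains $W_1$ a.s., and so it is $\R$. If $V_*\neq\{0\}$, evaluation at $0$ cannot vanish on the translation invariant space $V_*$. By continuity it does not vanish on the dense subspace $V$.
\end{proof}

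\begin{proposition}\label{quali}
(a) If $|S|<\lambda$, then a.s.\ no non-zero $g\in\cH_w$ vanishes at all $T_j$, $j\leq0$.

\noindent(b) If $K$ is compact, $|K|>\lambda$ and $\delta>0$, then a.s.\ there is $g\in PW_{K+[-\delta,\delta]}$ with $g(T_j)=\delta_{0j}$ for all $j\in\Z$.
\end{proposition}

\begin{proof}
(a) Suppose that $V^-$ is not a.s.\ trivial. Translation is continuous in $L^1(\R)$, so we can choose $\omega_m\downarrow0$ such that the integrable function
$$w'=\sum_{m\geq1}2^{-m}\sum_{k=0}^mw(\cdot-k\omega_m)$$
satisfies $|\{w'>0\}|<\lambda$. By Lemma \ref{zeroone}, a.s.\ there are $N\geq1$ and $g\in\cH_w$ with $g(0)\neq0$ and $g(T_j)=0$ for $j<-N$. Take $m\geq N$ with $\omega_m|T_{-N}|<1$. The function
$$g(t)\prod_{j=-N}^{-1}\big(\e^{2\pi i\omega_mt}-\e^{2\pi i\omega_mT_j}\big)$$
belongs to $\cH_{w'}$. It vanishes at all $T_j$ with $j<0$, but not at $0$.

Put $\mathcal N_n=\{g\in\cH_{w'}:g(T_j)=0\text{ for }j\leq n\}$. We have shown that $\mathcal N_{-1}\ominus\mathcal N_0$ is a.s.\ one-dimensional. Let $v$ be its unit vector with $v(0)>0$. Then $v_n\in\mathcal N_{n-1}\ominus\mathcal N_n$, so $(v_n)$ is orthonormal. This contradicts Lemma \ref{count}(a) for $w'$.

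(b) Define $A:PW_K\to\ell^2(\Z)$ by $(Ag)_n=(1\wedge W_{n+1})^{1/2}g(T_n)$. This operator is bounded, since
$$|(Ag)_n|^2\leq2\int_{T_n}^{T_{n+1}}(|g|^2+|g'|^2)\rmd t\quad\text{and}\quad\|g'\|_2\leq C\|g\|_2\,.$$
Suppose that $V^0=\{0\}$ a.s.\ for $w=\ind K$. Then $A$ is injective, and the factor $J$ in the polar decomposition $A=J|A|$ is an isometry. It is measurable, being the strong limit of $A(A^*A+1/m)^{-1/2}$.

With the left shift $\Sigma$ on $\ell^2(\Z)$ we have $A\circ\theta^n=\Sigma^nAU_{T_n}$. Uniqueness of the polar decomposition gives $J\circ\theta^n=\Sigma^nJU_{T_n}$. Hence $v=J^*\ind{\{0\}}$ satisfies $v_n=J^*\ind{\{n\}}$, and $\sum_n|\skp g{v_n}|^2=\|Jg\|^2=\|g\|^2$. This contradicts Lemma \ref{count}(b).

By Lemma \ref{zeroone}, a.s.\ there are $N$ and $g\in PW_K$ with $g(0)\neq0$ and $g(T_j)=0$ for $|j|>N$. It remains to multiply $g$ by $\prod_{0<|j|\leq N}(\e^{2\pi i\omega t}-\e^{2\pi i\omega T_j})$, with $\omega>0$ small enough, and to normalize.
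\end{proof}

\section{Sampling Above the Landau Rate}

Above the Landau rate, the past and the future of $Z$ each determine the path of $X$. The future determines it only up to the unobserved shift $T_n$, so we compare the two by a statistic that is almost shift invariant.

\begin{theorem}\label{above}
Let $X$ and $Z$ be given by (\ref{eqX}) and (\ref{eqZ}) with $W_1$ non-arithmetic, and suppose that $\lambda>\lambda_f$. Then every $X_t$ is $\mathcal A$-measurable, and $\alpha_n=1/4$ for all $n\in\N$.
\end{theorem}

\begin{proof}
Take $w=|\widehat f|^2$ and let $k_t\in\cH_w$ represent evaluation at $t$. Then $\ew X_sX_t=\ew L_1^2\,\skp{k_s}{k_t}$. By Proposition \ref{quali}(a), the $k_{T_j}$, $j\leq0$, a.s.\ span $\cH_w$. Consequently, given $W$, the best linear predictor of $X_t$ from $Y_{-m},\dots,Y_0$ converges to $X_t$ in mean square as $m\to\infty$. Its coefficients are measurable functions of $W_{1-m},\dots,W_0$, so $X_t$ is $\mathcal A$-measurable.

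The function $w$ is even, and $(-T_{-j})_j$ has the law of $(T_j)_j$. Hence the same argument applies to the samples with $j\geq0$. Since $(X_{T_n+\cdot},\theta^nW)$ has the law of $(X,W)$, every $X_{T_n+t}$ is $\mathcal C_n$-measurable.

By the Fej\'er--Lebesgue theorem, applied to $\widehat f$ and $|\widehat f|^2$, there is $\xi_0\neq0$ with $\widehat f(\xi_0)\neq0$ and
\begin{align}\label{fejer}
\int_\R|\widehat f(\xi)-\widehat f(\xi_0)|^2\,\frac{\sin^2(\pi R(\xi-\xi_0))}{\pi^2R(\xi-\xi_0)^2}\rmd\xi\to0\quad\text{as }R\to\infty\,.
\end{align}
Put $D_R(s)=R^{-1/2}\int_s^{s+R}X_t\e^{-2\pi i\xi_0t}\rmd t$. By Plancherel's theorem, the integral in (\ref{fejer}) multiplied by $\ew L_1^2$ equals
$$\ew\Big|D_R(0)-\widehat f(\xi_0)R^{-1/2}\int_0^R\e^{-2\pi i\xi_0s}\rmd L_s\Big|^2\,.$$
For $R\in|\xi_0|^{-1}\N$ the last stochastic integral is a sum of i.i.d.\ terms. Along these $R$, therefore, $|D_R(0)|$ converges in law to the modulus of a non-zero centred Gaussian vector. This limit law is continuous. Let $x$ be its median.

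For fixed $n$ we have $D_R(T_n)-D_R(0)\to0$ in probability. Thus the events $\{|D_R(0)|>x\}\in\mathcal A$ and $\{|D_R(T_n)|>x\}\in\mathcal C_n$, as well as their intersection, have probabilities tending to $1/2$. This gives $\alpha_n=1/4$.
\end{proof}

\section{Interpolation at a Renewal Sequence}

We now make Proposition \ref{quali}(b) quantitative. For $\delta>0$ fix a real even function $\phi$ with spectrum in $[-\delta,\delta]$ and
$$\phi(0)=1\,,\qquad|\phi(t)|\leq C\e^{-|t|^{3/4}}\,.$$
The classical product $\prod_{k\geq1}\operatorname{sinc}(ck^{-5/4}t)$, with $\operatorname{sinc}x=\sin(x)/x$ and $c$ small, has these properties. The following lemma is an elementary case of the Beurling--Malliavin theory \cite{BM}. We prove it because the bound has to be uniform in the zero set.

\begin{lemma}\label{sparse}
Let $r_0=\max\{1,4/\delta^2\}$, and let $\Gamma\subset[r_0,\infty)$ satisfy
\begin{align}\label{thin}
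\#(\Gamma\cap[t,t+\sqrt t])\leq\tfrac\delta2\sqrt t\quad\text{for all }t\geq r_0\,.
\end{align}
Then there is an even entire function $G$ with spectrum in $[-2\delta,2\delta]$ such that $G(0)=1$, $G=0$ on $\Gamma$, and $|G|\leq C$ on $\R$. The constant $C$ does not depend on $\Gamma$.
\end{lemma}

\begin{proof}
Partition $[r_0,\infty)$ into consecutive intervals of the form $[s,s+\sqrt s)$. Each contains at least $\delta\sqrt s-1\geq\frac\delta2\sqrt s$ points of $\delta^{-1}\N$. Moving some of these points within their own intervals, we obtain a sequence $(t_k)$ that contains $\Gamma$. Its counting function is $\delta t+\rho(t)$, where $|\rho(t)|\leq C\sqrt t$ for all $t>0$.

Let $H(z)=\prod_k(1-z^2/t_k^2)$ and $z=x+iy$ with $|y|\geq1$. We use $\int_0^\infty\log|1-z^2/t^2|\rmd t=\pi|y|$ and integrate the contribution of $\rho$ by parts. This gives
$$\log|H(z)|\leq\pi\delta|y|+C\int_0^\infty\frac{|z|^2}{\sqrt t\,|t^2-z^2|}\rmd t\leq\pi\delta|y|+C|z|^{1/2}\log(2|z|)\,.$$
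For the last step, split the integral at $|z|/2$ and $2|z|$, and use $|t^2-z^2|\geq|z|\,\big|t-|x|+iy\big|$ in the middle part. As all zeros are real, $|H(x+iy)|\leq|H(x+i)|$ for $|y|\leq1$. Hence $\log|H(z)|\leq\pi\delta|y|+C(1+|z|)^{2/3}$ for all $z$.

The function $G=H\phi$ is therefore uniformly bounded on $\R$ and of exponential type at most $3\pi\delta$. The Paley--Wiener theorem gives the assertion on its spectrum.
\end{proof}

In the next proof the sampling points are split into three classes. Most of them can be treated locally. The rest form a sparse set, apart from finitely many points whose number has an exponential moment.

\begin{proposition}\label{quanti}
Assume (W), and let $O=-O$ be an open set with $|O|>\lambda$. Then there are a compact set $K\subset O$, a function $\phi$ as above, $\kappa_0\in(0,1]$, and measurable functions $g\in PW_K$ and $M\geq1$ of $W$, with $g$ real, such that a.s.
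$$g(T_j)=\delta_{0j}\quad(j\in\Z)\,,\qquad|g(t)|\leq M|\phi(t)|\quad(t\in\R)\,,$$
and $\ew M^{\kappa_0}<\infty$.
\end{proposition}

\begin{proof}
Choose a symmetric compact set $K_0\subset O$ with $|K_0|>\lambda$. Put $K_m=K_0+[-m\delta,m\delta]$, with $\delta>0$ so small that $K_7\subset O$. Let $\varepsilon=a\delta/60$.

\emph{Step 1: good indices.} Call $j\in\Z$ \emph{good} if the following three conditions hold, and \emph{bad} otherwise:
\begin{itemize}
\item[(i)] $W_j\geq\eta$;
\item[(ii)] some $u^{(j)}\in PW_{K_1}$ with $\|u^{(j)}\|_2\leq B$ satisfies $u^{(j)}(T_i)=\delta_{ij}$ for $|i-j|\leq R$;
\item[(iii)] $T_{j+R}-T_j\geq D$ and $T_j-T_{j-R}\geq D$.
\end{itemize}
The constants are chosen in the following order. First take $\eta>0$ and $B$ such that (i) and (ii) each fail with probability at most $\varepsilon/3$, whatever $R$ is. For (ii) this is possible by Proposition \ref{quali}(b). Next take $D$ such that every $\eta$-separated set $\Lambda\subset\R$ satisfies
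\begin{align}\label{choiceD}
|K_1|^{1/2}B\sum_{x\in\Lambda,\,|x|\geq D}|\phi(x)|\leq\tfrac14\,.
\end{align}
Finally take $R\in\N$ such that (iii) fails with probability at most $\varepsilon/3$. Each index is then bad with probability at most $\varepsilon$. Whether $j$ is bad depends only on $W_{j-R+1},\dots,W_{j+R}$.

Let $I$ be the set of good $j$ with $|T_j|\geq D$, and put $u_j=u^{(j)}\phi(\cdot-T_j)$ for $j\in I$. The points $T_j$, $j\in I$, are $\eta$-separated by (i). By (ii), (iii) and (\ref{choiceD}),
$$\sup_{i\in I}\sum_{j\in I}|u_j(T_i)-\delta_{ij}|\leq\tfrac14\,,\qquad\sum_{j\in I}|u_j(0)|\leq\tfrac14\,,\qquad\sup_{t\in\R}\sum_{j\in I}|u_j(t)|\leq C\,.$$
Fix $\xi_0\in K_0$. A Neumann series in $\ell^\infty(I)$ provides coefficients $|c_j|\leq4/3$ such that
$$G_1(t)=\e^{2\pi i\xi_0t}-\sum_{j\in I}c_ju_j(t)$$
vanishes at all $T_j$, $j\in I$. This function has spectrum in $K_2$, and it satisfies $|G_1|\leq C$ and $|G_1(0)|\geq2/3$.

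\emph{Step 2: exceptional indices.} For $m\geq1$ let $J_m=\{j:m^2\leq j<(m+1)^2\}$. Call $m$ \emph{regular} if each of $J_m$ and $-J_m$ contains at most $6\varepsilon m$ bad indices, and if $|T_{\pm(m+1)^2}-T_{\pm m^2}|\geq2am$ for both signs. Within a residue class modulo $2R$, the events that $j$ is bad are independent. Hoeffding's inequality for each class, together with (\ref{hoef}), gives
\begin{align}\label{irreg}
P(m\text{ is not regular})\leq C\e^{-cm}\,.
\end{align}
Fix an integer $m_*\geq2R$ with $am_*^2\geq\max\{D,r_0\}$. Let $m_0$ be the least integer $\geq m_*$ such that $|T_{\pm m^2}|\geq am^2$ for both signs and all $m\geq m_0$. Let $E$ be the union of the sets $J_m\cup(-J_m)$ for which $m<m_0$ or $m$ is not regular. Its cardinality $N$ satisfies
$$1\leq N\leq2m_0^2+\sum_{m\geq m_*}6m\,\ind{\{m\text{ is not regular}\}}\,.$$
By (\ref{hoef}), $m_0^2$ has a finite exponential moment. In the sum, the terms with even $m$ are independent, and so are those with odd $m$. By (\ref{irreg}), the moment generating function of either part at $s$ is at most $\prod_m(1+C\e^{(6s-c)m})$. By H\"older's inequality,
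\begin{align}\label{expN}
\ew\e^{sN}<\infty\quad\text{for some }s>0\,.
\end{align}

\emph{Step 3: bad indices that are not exceptional.} Let $\Gamma$ be the set of all $|T_j|$ with $j$ bad and $j\notin E\cup\{0\}$. Then $\Gamma\subset[r_0,\infty)$. We verify (\ref{thin}).

Let $t\geq r_0$, and consider the blocks $J_m$ that contribute to $\Gamma\cap[t,t+\sqrt t]$. They satisfy $am^2\leq T_{m^2}\leq2t$, hence $m\leq\sqrt t/a$. Their time ranges $[T_{m^2},T_{(m+1)^2})$ are disjoint and meet $[t,t+\sqrt t]$. At most two of these ranges are not contained in this interval, and the others satisfy $\sum2am\leq\sqrt t$. The same holds for the blocks $-J_m$. Therefore
$$\#(\Gamma\cap[t,t+\sqrt t])\leq2\cdot6\varepsilon\Big(\frac{2\sqrt t}a+\frac{\sqrt t}{2a}\Big)=\frac\delta2\sqrt t\,.$$
Let $G_2$ be the function that Lemma \ref{sparse} assigns to $\Gamma$.

\emph{Step 4: the cost of the exceptional indices.} The function
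$$G_3(t)=\prod_{j\in E}\Big[\Big(1-\frac t{T_j}\Big)\operatorname{sinc}\frac{\delta t}N\Big]$$
has spectrum in $[-\delta,\delta]$, equals $1$ at $0$ and vanishes at $T_j$ for $j\in E$. Its $j$-th factor is bounded by $1+N/(\delta|T_j|)$. Since $|T_j|$ increases with $|j|$ on each side and $\sum_{j=1}^N\log(N/j)\leq N$, we get
$$\log\|G_3\|_\infty\leq\sum_{0<|j|\leq N}\log\Big(1+\frac N{\delta|T_j|}\Big)\leq CN+\sum_{0<|j|\leq N}\log^+\frac{|j|}{|T_j|}\,.$$
Put $V_i=\log^+(1/W_i)$. For $j\geq1$, the inequality between the arithmetic and the geometric mean of the $W_i$, $j/2<i\leq j$, gives
$$\log^+\frac j{T_j}\leq\log2+\frac2j\sum_{j/2<i\leq j}V_i\,.$$
Negative $j$ are treated in the same way. As $\sum_{i\leq j<2i}2/j\leq2$, it follows that
$$\log\|G_3\|_\infty\leq CN+2\sum_{|i|\leq N}V_i\,.$$
By the Cauchy--Schwarz inequality,
$$\ew\|G_3\|_\infty^\kappa\leq\sum_{n\geq1}P(N=n)^{1/2}\,\e^{C\kappa n}\,(\ew\e^{4\kappa V_1})^{n+1/2}\,.$$
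Condition (W) implies $\ew\e^{4\kappa V_1}\to1$ as $\kappa\downarrow0$. In view of (\ref{expN}), the series converges for some $\kappa=\kappa_0\in(0,1]$.

\emph{Step 5: conclusion.} Every good index outside $E\cup\{0\}$ lies in $I$, by the choice of $m_*$. Hence $G_1G_2G_3\phi/G_1(0)$ takes the value $\delta_{0j}$ at $T_j$ for all $j$. It belongs to $PW_{K_6}$ and has norm at most $C\|G_3\|_\infty$.

Let $g^*$ be the element of least norm in $PW_{K_6}$ with these values. It is real, because it is unique and $K_6$ is symmetric. It is measurable, as the limit of the solutions of least norm for $|j|\leq n$. The assertion holds with $K=K_7$, $g=g^*\phi$ and $M=|K_6|^{1/2}\|g^*\|_2$.
\end{proof}

\section{Sampling Below the Landau Rate}

We first split off a part of the noise that can be varied smoothly, and then integrate by parts with respect to it. These techniques are borrowed from the Malliavin calculus, cf.\ Bismut \cite{Bis} and, for the splitting, Bally and Caramellino \cite{BaC}. Call a random variable \emph{admissible} if it is standard normal, or if it has mean $0$, variance $1$ and a smooth density with support in $[-2,2]$ and finite Fisher information. Densities of the second kind are obtained by squaring and rescaling a suitable bump function.

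\begin{lemma}\label{split}
Assume (L). Then $(L,W)$ can be realized together with a $\sigma$-algebra $\cG\supset\sigma(W)$ and i.i.d.\ admissible variables $\zeta_k$, independent of $\cG$, such that
\begin{align}\label{rep}
\int_\R u\rmd L=\int_\R u\rmd L^0+\sum_k\skp u{e_k}_\tau\,\zeta_k\,,\quad u\in L^2(\R)\,.
\end{align}
Here $L^0$ is a centred square integrable L\'evy process, $\tau$ is a random measure whose mean is a multiple of Lebesgue measure, and $(e_k)$ is an orthonormal basis of $L^2(\tau)$. These three objects are $\cG$-measurable and jointly independent of $W$.

If $L$ has Gaussian variance $\sigma_L^2>0$, then $\tau(\mathrm dt)=\sigma_L^2\rmd t$. Otherwise
\begin{align}\label{tau}
\tau=\sum_{l\geq1}s_l^2\sum_{t\in\Pi_l}\delta_t\,,\qquad s_l=c_12^{-l}\,,
\end{align}
with independent Poisson processes $\Pi_l$ on $\R$ of rates $r_l=c_22^{\gamma l}$, where $c_1,c_2>0$.
\end{lemma}

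\begin{proof}
In the first case, expand the Brownian part of $L$ in an orthonormal basis and let $L^0$ be the jump part.

In the second case we may assume that the bound in (L) holds on $(0,\varepsilon)$. Let $\zeta$ be admissible with $|\zeta|\leq2$. The variable $s_l(6+\zeta)$ has a density bounded by $C/s_l$ and supported in $[4s_l,8s_l]$. These intervals have disjoint interiors. Hence $\nu\geq\sum_lr_l\,\mathcal L(s_l(6+\zeta))$ if $c_1$ and $c_2$ are small.

We can therefore build $L$ from compensated jumps $s_l(6+\zeta_t)$ at the points $t\in\Pi_l$, with i.i.d.\ marks $\zeta_t$, and an independent remainder. Let $L^0$ be obtained by setting all marks to zero, and let $\cG$ be generated by $W$, the $\Pi_l$ and the remainder. Then
$$\int u\rmd L-\int u\rmd L^0=\sum_l\sum_{t\in\Pi_l}s_lu(t)\zeta_t\,.$$
This is (\ref{rep}) for the basis $s_l^{-1}\ind{\{t\}}$, $t\in\Pi_l$, $l\geq1$. Finally $\sum_lr_ls_l^2<\infty$, since $\gamma<2$.
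\end{proof}

Let $O$ and $\kappa_0$ be as in Proposition \ref{quanti}. Put $\kappa_1=\kappa_0$ if $\sigma_L^2>0$, and $\kappa_1=\gamma\kappa_0/16$ otherwise. Let $p$ be the least integer with $(p-2)\kappa_1>2$. These numbers depend only on $O$ and on the laws of $W_1$ and $L_1$. We consider kernels with
\begin{align}\label{kernel}
\int_\R(1+|t|)^{2p+2}f(t)^2\rmd t<\infty\quad\text{and}\quad\widehat f(\xi)\neq0\ \text{ for all }\xi\in O\,.
\end{align}
Write $f_j=f(T_j-\cdot)$, so that $Y_j=\int f_j\rmd L$. The next lemma provides, for each $j$, a variation of the noise that changes $Y_j$ and no other observation.

\begin{lemma}\label{dual}
Assume (L), (W) and (\ref{kernel}). Then there are $\cG$-measurable real functions $k_j\in L^2(\tau)$ with $\skp{f_i}{k_j}_\tau=\delta_{ij}$ for all $i,j\in\Z$ and $\sup_j\ew\|k_j\|_\tau^{\kappa_1}<\infty$.
\end{lemma}

\begin{proof}
Take $K$, $g$ and $M$ from Proposition \ref{quanti}, and a real even $\chi\in C_c^\infty(O)$ with $\chi=1$ on $K$. By (\ref{kernel}), $\widehat f$ is of class $C^p$. Thus $\widehat\psi=\chi/\widehat f$ defines a real function with $|\psi(t)|\leq C(1+|t|)^{-p}$, and $h=\psi*g$ satisfies $f*h=g$. With $h_j=(h\circ\theta^j)(\cdot-T_j)$ and $M_j=M\circ\theta^j$ we obtain
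\begin{align}\label{hj}
\int_\R f_ih_j\rmd t=\delta_{ij}\,,\qquad|h_j(t)|\leq CM_j(1+|t-T_j|)^{-p}\,.
\end{align}
If $\sigma_L^2>0$, take $k_j=h_j/\sigma_L^2$.

Otherwise $\tau$ is given by (\ref{tau}). We approximate the integral in (\ref{hj}) by a sum over $\Pi_l$. Put
$$u_j^l=\frac{h_j\ind{\Pi_l}}{r_ls_l^2}\,,\qquad Q_{ij}^l=\skp{f_i}{u_j^l}_\tau-\delta_{ij}=\frac1{r_l}\sum_{t\in\Pi_l}f_i(t)h_j(t)-\delta_{ij}\,.$$
Given $W$, the variable $Q_{ij}^l$ has mean zero and variance $r_l^{-1}\|f_ih_j\|_2^2$, and $\|u_j^l\|_\tau^2$ has mean $\|h_j\|_2^2/(r_ls_l^2)$. By (\ref{kernel}), (\ref{hj}) and $1+|T_i-T_j|\leq(1+|t-T_i|)(1+|t-T_j|)$,
\begin{align}\label{mc}
\ew(|Q_{ij}^l|\mid W)\leq\frac{C2^{-\gamma l/2}M_j}{(1+|T_i-T_j|)^p}\,,\qquad\ew(\|u_j^l\|_\tau\mid W)\leq C2^lM_j\,.
\end{align}
Let $q=p-2$ and
$$B_j=M_j\sum_{i\in\Z}\frac{(1+|i-j|)^q}{(1+|T_i-T_j|)^p}\geq M_j\,.$$
The sum has finite mean by (\ref{hoef}). So $\ew B_j^{\kappa_0/2}=\ew B_0^{\kappa_0/2}<\infty$ by the Cauchy--Schwarz inequality.

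Let $l_j$ be the least $l\geq1$ with
\begin{align}\label{column}
\sum_{i\in\Z}(1+|i-j|)^q|Q_{ij}^l|\leq\tfrac12\,.
\end{align}
By (\ref{mc}), $P(l_j>l\mid W)\leq C2^{-\gamma l/2}B_j$. In particular $l_j$ is a.s.\ finite. Put $u_j=u_j^{l_j}$. For $x\geq4$ and $l=\lfloor\frac12\log_2x\rfloor$, Markov's inequality gives
$$P(\|u_j\|_\tau>x\mid W)\leq C2^{-\gamma l/2}B_j+C2^lM_j/x\leq CB_jx^{-\gamma/4}\,.$$
Since $1\wedge y\leq y^{\kappa_0/2}$, we get $P(\|u_j\|_\tau>x)\leq Cx^{-2\kappa_1}$. Hence $\sup_j\ew\|u_j\|_\tau^{\kappa_1}<\infty$.

It remains to correct the errors. Fix $j$ and consider the space of sequences with norm $\sum_m(1+|m-j|)^q|b_m|$. By (\ref{column}) and $1+|i-j|\leq(1+|i-m|)(1+|m-j|)$, the matrix $Q=(Q_{im}^{l_m})_{i,m}$ has norm at most $1/2$ on this space. So the equation $b+Qb=\ind{\{j\}}$ has a solution with $|b_m|\leq2(1+|m-j|)^{-q}$. Since $\kappa_1\leq1$ and $q\kappa_1>1$,
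$$\ew\Big(\sum_m|b_m|\,\|u_m\|_\tau\Big)^{\kappa_1}\leq C\sum_m(1+|m-j|)^{-q\kappa_1}\leq C\,.$$
Thus $k_j=\sum_mb_mu_m$ converges in $L^2(\tau)$ a.s.\ and has the required moment. Moreover $\skp{f_i}{k_j}_\tau=(b+Qb)_i=\delta_{ij}$.
\end{proof}

The constant in the following bound does not depend on the number of coordinates.

\begin{lemma}\label{tv}
Let $(e_k)$ be an orthonormal basis of a real Hilbert space, let $\zeta_k$ be i.i.d.\ admissible, and put $\zeta(u)=\sum_k\skp u{e_k}\zeta_k$. For $j$ in a finite set, let $x_j,y_j\in\R$ and let $f_j,d_j,k_j$ be vectors with $\skp{f_i}{k_j}=\delta_{ij}$. Put $Y_j=y_j+\zeta(f_j)$ and $\Delta_j=x_j+\zeta(d_j)$. Then
$$d_{TV}\big(\mathcal L(Y),\mathcal L(Y-\Delta)\big)\leq C\sum_j\|k_j\|\,(\ew\Delta_j^2)^{1/2}\,,$$
where $C$ depends only on the Fisher information $\mathcal I$ of $\zeta_1$.
\end{lemma}

\begin{proof}
We may assume that the sum is at most $1/2$. As $\|d_j\|^2\leq\ew\Delta_j^2$, the operator $Av=\sum_j\skp{d_j}vk_j$ has norm at most $1/2$. For $s\in[0,1]$ put $k_j^s=(1-sA)^{-1}k_j$. Then $\|k_j^s\|\leq2\|k_j\|$ and
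$$\skp{f_i-sd_i}{k_j^s}=\skp{f_i}{(1-sA)k_j^s}=\delta_{ij}\,.$$
Let $\rho$ be the negative logarithmic derivative of the density of $\zeta_1$, and put $\zeta^*(v)=\sum_k\skp v{e_k}\rho(\zeta_k)$. Then $\ew\zeta^*(v)^2=\mathcal I\|v\|^2$.

Let $\Phi$ be smooth with compact support and $|\Phi|\leq1$. Integrating by parts in each $\zeta_k$ and summing over $k$, we find
$$\ew\big[\Phi(Y-s\Delta)\Delta_j\zeta^*(k_j^s)\big]=\ew\big[\partial_j\Phi(Y-s\Delta)\Delta_j\big]+\skp{d_j}{k_j^s}\,\ew\Phi(Y-s\Delta)\,.$$
Therefore
$$\Big|\frac{\mathrm d}{\mathrm ds}\ew\Phi(Y-s\Delta)\Big|\leq\sum_j\big|\ew[\partial_j\Phi(Y-s\Delta)\Delta_j]\big|\leq2(1+\sqrt{\mathcal I})\sum_j\|k_j\|(\ew\Delta_j^2)^{1/2}\,.$$
Integrate over $s\in[0,1]$ and take the supremum over $\Phi$.
\end{proof}

We can now prove the main theorem. Write $F(r)=\int_{|t|\geq r}f(t)^2\rmd t$.

\begin{theorem}\label{below}
Assume (L) and (W), and let $O=-O$ be an open set with $|O|>\lambda$. There are $p\in\N$ and $\kappa,c>0$, depending only on $O$ and on the laws of $W_1$ and $L_1$, with the following property. For every kernel satisfying (\ref{kernel}), the sequence $Z$ is absolutely regular, and for some $C<\infty$
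\begin{align}\label{rate}
\beta_n\leq C\sum_{k\geq\lfloor n/2\rfloor}\big(F(ak)^\kappa+\e^{-ck}\big)\,,\quad n\geq2\,.
\end{align}
\end{theorem}

\begin{proof}
Let $p$ and $\kappa_1$ be as above, $\kappa=\kappa_1/4$ and $m=\lfloor n/2\rfloor$. We cut the noise at $T_m$. Put
$$d_j=f_j\ind{(T_m,\infty)}\ \text{ for }j\leq0\,,\qquad d_j=f_j\ind{(-\infty,T_m]}\ \text{ for }j\geq n\,,$$
and let $\Delta_j=\int d_j\rmd L$ and $Z_j'=(Y_j-\Delta_j,W_j)$.

Given $W$, the blocks $(Z_j')_{j\leq0}$ and $(Z_j')_{j\geq n}$ are independent. The conditional law of the first depends only on $(W_i)_{i\leq m}$. That of the second depends only on $(W_i)_{i>m}$, because $L$ has stationary increments. So the blocks are also unconditionally independent. Comparing the joint laws and the two marginal laws, we obtain
\begin{align}\label{three}
\beta_n\leq3\sup_Jd_{TV}\big(\mathcal L((Z_j)_{j\in J}),\mathcal L((Z_j')_{j\in J})\big)\,,
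\end{align}
where $J$ runs through the finite subsets of $\{j\leq0\}\cup\{j\geq n\}$.

By Lemmas \ref{split} and \ref{dual}, we may apply Lemma \ref{tv} conditionally on $\cG$. The distance in (\ref{three}) is therefore at most
\begin{align*}
\ew\Big[1\wedge C\sum_{j\in J}\|k_j\|_\tau\,\ew(\Delta_j^2\mid\cG)^{1/2}\Big]
&\leq C\sum_{j\in J}\ew\Big[\|k_j\|_\tau^{\kappa_1/2}\,\ew(\Delta_j^2\mid\cG)^{\kappa_1/4}\Big]\\
&\leq C\sum_{j\in J}(\ew\Delta_j^2)^\kappa\,.
\end{align*}
The first step uses $1\wedge\sum y_j\leq\sum y_j^{\kappa_1/2}$. The second uses the Cauchy--Schwarz inequality, Lemma \ref{dual} and Jensen's inequality. By (\ref{hoef}),
$$\ew\Delta_j^2\leq\ew L_1^2\ \ew F(|T_j-T_m|)\leq C\big(F(a|j-m|)+\e^{-2a^2|j-m|}\big)\,.$$
Since $|j-m|\geq m$ for all $j\in J$, this proves (\ref{rate}). Finally $F(r)^\kappa\leq Cr^{-(p+1)\kappa_1/2}$ by (\ref{kernel}), and $(p+1)\kappa_1/2>1$. So the series converges and $\beta_n\to0$.
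\end{proof}

\begin{corollary}\label{main}
Assume (L) and (W), and let $f$ be rapidly decreasing.

\noindent(a) If $\lambda<\lambda_f$, then $n^r\beta_n\to0$ for every $r>0$. If $\lambda>\lambda_f$, then $\alpha_n=1/4$ for every $n$.

\noindent(b) If $f$ vanishes on a half-line, then $n^r\beta_n\to0$ for every $r>0$, whatever the sampling rate.

\noindent(c) If $f$ is exponentially decreasing, then $\beta_n\leq C\e^{-cn}$ for some $C,c>0$, whatever the sampling rate.
\end{corollary}

\begin{proof}
For (a), use Theorem \ref{below} with $O=\{\widehat f\neq0\}$, and Theorem \ref{above}. In (b), $|\widehat f|$ is the boundary modulus of a non-zero function in a Hardy space $H^2$. In (c), $\widehat f$ is analytic in a strip. In both cases $\widehat f\neq0$ a.e., so $\lambda_f=\infty$ and (\ref{rate}) applies.
\end{proof}

If $\widehat f$ has no real zero, Theorem \ref{below} can be used with $O=\R$. It then covers polynomially decreasing kernels, with an exponent determined by the laws of $W_1$ and $L_1$. The next two remarks show the limits of these statements.

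\begin{remark}\label{noise}
Condition (L) cannot be omitted. The example follows an idea of Andrews \cite{And}. Let $L_t=N_t-t$ with a unit rate Poisson process $N$, and let $f=\sum_{k\geq1}\ind{[k,k+1)}/k!$. This kernel is causal and exponentially decreasing. We have
$$X_t+\e-1=\sum_{k\geq1}\frac{n_k(t)}{k!}\,,\qquad n_k(t)=N_{t-k}-N_{t-k-1}\,.$$
For fixed $t$, a.s.\ $n_k(t)\leq k-2$ for all large $k$. As $\sum_{i>k}(i-1)k!/i!=1$, for all large $k$ the number $n_k(t)$ is the residue of $\lfloor k!(X_t+\e-1)\rfloor$ modulo $k$.

Hence $A_m(t)=\{N_{t-m}-N_{t-2m}>m\}$ differs from an event determined by $X_t$ by a set whose probability tends to zero as $m\to\infty$, uniformly in $t$. By the central limit theorem, $P(A_m(0))\to1/2$ and $P(A_m(0)\triangle A_m(T_n))\to0$. Thus $\alpha_n=1/4$ for all $n$ and for every law of $W_1$.
\end{remark}

\begin{remark}\label{gaps}
The exponent $p$ must depend on the law of $W_1$, and the negative moment in (W) cannot be omitted. Let $L$ be a Brownian motion and $\omega_m=2^{4^m}$. Suppose that $\ew W_1<\infty$ and $\pi_m=P(1\leq\omega_mW_1\leq2)>0$ for all $m$. Put $\ell_m=m\pi_m^{-2}$ and
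$$f(t)=\sum_{m\geq1}(\omega_m\ell_m)^{-1/2}\e^{-(t/\ell_m)^2}\cos(\omega_mt)\,.$$
Then $\widehat f>0$. The $m$-th term generates the process $X_t^{(m)}=\omega_m^{-1/2}\operatorname{Re}(\e^{i\omega_mt}\Xi_m(t))$, where
$$\Xi_m(t)=\ell_m^{-1/2}\int_\R\e^{-((t-s)/\ell_m)^2}\e^{-i\omega_ms}\rmd L_s\,.$$
In $L^2(P)$ we have $\|\Xi_m(t)-\Xi_m(0)\|\leq C|t|/\ell_m$ and $\|X^{(k)}_{t+h}-X^{(k)}_t\|\leq C\omega_k^{-1/2}(1\wedge\omega_kh)$. For $0<h\leq4/\omega_m$, the sum of the latter bounds over $k\neq m$ is $o(\omega_m^{-1/2})$.

Fix $n$, and let $j\geq n$ be the first index with $\omega_mW_{j+1},\omega_mW_{j+2}\in[1,2]$. Then $T_{j+2}=O_P(\pi_m^{-2})=o_P(\ell_m)$ as $m\to\infty$. So, for $r=1,2$,
$$\omega_m^{1/2}(Y_{j+r}-Y_j)=\operatorname{Re}\big((\e^{i\omega_m(T_{j+r}-T_j)}-1)\,\e^{i\omega_mT_j}\Xi_m(0)\big)+o_P(1)\,.$$
Three distinct points of a circle are not collinear. By compactness, this real linear system for $\e^{i\omega_mT_j}\Xi_m(0)$ has a uniformly bounded inverse. Therefore $|\Xi_m(0)|$ equals a $\mathcal C_n$-measurable variable up to $o_P(1)$. The last such index $j\leq-2$ gives the same for $\mathcal A$. Since $|\Xi_m(0)|$ has a continuous limit law, $\alpha_n=1/4$ as in the proof of Theorem \ref{above}.

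On the other hand, $\|(1+|t|)^pf\|_2\leq C\sum_m\omega_m^{-1/2}\ell_m^p$. For given $p$, this is finite if $W_1$ has a gamma law with shape parameter below $1/(4p)$, and such laws satisfy (W). It is finite for all $p$ if $W_1$ has a density proportional to $1/(x\log^2x)$ on $(0,1/2)$.
\end{remark}

\section{An Application to Sample Functionals}

Mixing gives asymptotic normality for functions of finitely many observations and waiting times, with no continuity assumption.

\begin{theorem}\label{clt}
Assume (L) and (W). Let $h\in\N_0$ and $S_k=\Phi(Z_k,\dots,Z_{k+h})$ for a measurable $\R^d$-valued function $\Phi$. Suppose that one of the following holds:

\noindent(a) $f$ is exponentially decreasing and $\ew(|S_0|^2\log^+|S_0|)<\infty$;

\noindent(b) $f$ is rapidly decreasing, $\lambda<\lambda_f$, and $\ew|S_0|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.

\noindent Then $\Sigma=\sum_{k\in\Z}\mathbf{Cov}(S_0,S_k)$ converges absolutely, and
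$$\frac1{\sqrt n}\sum_{k=1}^n(S_k-\ew S_0)\overset d\longrightarrow N(0,\Sigma)\,,\quad n\to\infty\,.$$
\end{theorem}

\begin{proof}
A strictly stationary real sequence with strong mixing coefficients $\alpha_n'$ satisfies the central limit theorem, with absolutely summable covariances and a possibly degenerate limit, in each of the following cases; see \cite{DMR} and \cite[Chapter 10]{Bra}. The first is that $\alpha_n'$ decreases exponentially and $x^2\log^+|x|$ is integrable under the marginal law. The second is that $\sum_n(\alpha_n')^{\varepsilon/(2+\varepsilon)}<\infty$ and the moment of order $2+\varepsilon$ is finite. For a linear combination of the coordinates of $S_k$ we have $\alpha_n'\leq\beta_{n-h}$. The claim follows from Corollary \ref{main} and the Cram\'er--Wold device.
\end{proof}

The choices $S_k=Y_k$ and $S_k=Y_kY_{k+h}$ give the statistics of \cite{BC}, where more general kernels and noises are allowed. Theorem \ref{clt} also covers the empirical distribution function at fixed points, sign correlations, and covariance estimators that group the pairs by their time lag.

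The result is not a consequence of inheritance. For $f(t)=\e^{-t^2}$ and $w=|\widehat f|^2$, all elements of $\cH_w$ are entire. So $(X_s)_{s\leq0}$ determines $X$, and $X$ is not strongly mixing. Under (L), its Poisson samples are nevertheless exponentially $\beta$-mixing at every rate.

We end with a comparison with equidistant sampling. Take a real, even, non-zero $\chi\in C_c^\infty(-\frac14,\frac14)$ and define $f$ by
$$\widehat f(\xi)=\sum_{k\in\Z}\e^{-k^2}\chi(\xi-k)\,.$$
Then $f$ is a Schwartz function and $\lambda_f=\infty$. If $W_n\equiv1$, the spectral density of $Y$ vanishes on $[\frac14,\frac34]$. By Szeg\H o's theorem $Y$ is deterministic, hence not strongly mixing. Now let $W_n$ take the values $1$ and $1+\varepsilon$, both with positive probability, for an arbitrarily small irrational $\varepsilon>0$. Under (L), Corollary \ref{main} shows that $Z$ is absolutely regular, with coefficients decreasing faster than every power.

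\section{Conclusion}

For rapidly decreasing kernels and under (L) and (W), the Landau rate separates absolute regularity of the renewal sampled process from determinism.

Several cases are not settled here. We prove nothing at $\lambda=\lambda_f$. Compound Poisson, gamma and variance gamma processes do not satisfy (L); Remark \ref{noise} shows that some condition on the noise is needed, but not that (L) is the weakest one. We have not optimized $p$ and $\kappa$. Finally, Theorem \ref{below} passes from $Z$ to $Y$, but Theorem \ref{above} uses the waiting times and does not decide whether $Y$ alone can be mixing above the Landau rate.

\end{document}
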